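\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Cube-Root Learning Curve of Randomized Kaczmarz Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
KaczRank ranks $n$ items by making one Kaczmarz projection for each randomly sampled pairwise comparison. We ask what its iterates look like before the ranking is recovered, and when noise prevents recovery. We prove that after $T$ comparisons from equal initial scores, with $n\ll T\ll n^4$, the histogram of the scores is a parabola, the Barenblatt solution of the porous medium equation. At almost all times $t\le T$, the fraction of misordered pairs is asymptotic to $\kappa (n/t)^{1/3}$. We identify the constant $\kappa$ and the limiting law of an item's rank error. When comparisons are flipped with probability $p$, the time-averaged error has order exactly $(p+n/T)^{1/3}$ as long as this exceeds a constant multiple of $1/n$, and the upper bound holds even for adversarial flips. The noise level at which a constant fraction of the items is misplaced in the long run has order $n^{-3}$.
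\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}
Suppose that $n$ items have an unknown order and that comparisons between random pairs of them arrive one at a time. Jarman, Kassab, Needell and Sietsema \cite{JKNS} proposed a method for this setting, KaczRank, which stores only one score per item. Whenever the winner of a comparison does not lead the loser by a margin $\varepsilon$, the two scores are moved symmetrically until it does. This is the randomized Kaczmarz method for a system of linear inequalities.

The theory in \cite{JKNS} concerns arrival at the feasible region of that system. Exact recovery, however, needs order $n^2\log n$ random comparisons for any method, so a large ranking will usually be read off much earlier. With noisy comparisons the iterates do not settle at all. The experiments in \cite{JKNS} therefore also report the Kendall tau distance and the number of items more than $k$ places from their true position. We ask for the law governing these quantities. What shape do the scores have while they are far from feasible, and how good is the ranking that they give?

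The margin turns out to act as a pressure. Items whose scores are within $\varepsilon$ of each other push apart, so the scores spread like a gas in a porous medium. The same pushes keep shuffling the items inside each window of width about $\varepsilon$. The ranking improves only as fast as the gas expands, and incorrect comparisons stop the expansion.

\subsection{Contribution and Organization}
Section~\ref{sec:background} fixes notation and reviews related work. In Section~\ref{sec:main} we prove a scaling limit for the whole range $n\ll T\ll n^4$. It gives the profile of the scores, the Kendall tau error with its leading constant, and the distribution of the rank errors. In Section~\ref{sec:noisy} we treat flipped comparisons and prove upper and lower bounds on the error that match up to absolute constants. The best general estimate known to us is $O(n^2p+n^3/T)$, recalled in \eqref{eq:generic} below, whereas the true order is $(p+n/T)^{1/3}$. Section~\ref{sec:conclusion} says what remains open.

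\section{Problem Formulation and Background}
\label{sec:background}
Label the items so that the true order is $1,2,\dots,n$ from worst to best, and put $N=\binom n2$. After rescaling and translating the scores, we may assume that $\varepsilon=1$ and $\sum_i x^0_i=0$. For $i\ne j$, the projection onto $\{x:x_j-x_i\ge1\}$ is
\[
P_{ij}x=x+a_{ij}(x)(e_j-e_i),\qquad a_{ij}(x)=\tfrac12(1+x_i-x_j)_+ .
\]
At step $t$ a pair $i<j$ is drawn uniformly, independently of the past. KaczRank sets $x^{t+1}=P_{ij}x^t$ if the comparison is correct and $x^{t+1}=P_{ji}x^t$ if it is flipped. The sum of the scores stays zero.

Let $0\le p\le 1/2$. Under \emph{independent flips}, the model of \cite{JKNS}, each comparison is flipped with probability $p$, independently of everything else. Under \emph{adversarial flips}, each decision may depend on the past and on the current pair, provided that the expected number of flips in $T$ steps is at most $pT$.

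Let $r_i(x)$ be the position of item $i$ when the scores are sorted increasingly, with ties broken against the true order. The normalized Kendall tau distance and the $k$-distance are
\[
K(x)=\frac1N\,\#\{i<j:x_i\ge x_j\},\qquad \dist_k(x)=\#\{i:|r_i(x)-i|>k\}.
\]
Thus $\dist_0$ is the Hamming distance. We write $\E_T$ and $\PP_T$ for expectation and probability at an independent uniform time $t\in\{0,\dots,T-1\}$. For example, $\E_TK=\frac1T\sum_{t<T}\E K(x^t)$. The letters $c,C$ denote positive absolute constants that may change from line to line. A parameter in a subscript indicates dependence on it.

\subsection{Kaczmarz for Feasibility}
Projection methods for inequalities go back to Agmon \cite{Agmon}. Following Strohmer and Vershynin \cite{SV}, Leventhal and Lewis \cite{LL} proved linear convergence under random sampling. Their analysis, like the mistake bounds for the closely related passive-aggressive algorithms \cite{Crammer}, tracks the distance to a comparison vector. In our setting, for all $x,y\in\R^n$ and $i\neq j$,
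\begin{equation}\label{eq:basic}
\norm{P_{ij}x-y}^2-\norm{x-y}^2\le-2\big(a_{ij}(x)-a_{ij}(y)\big)^2+2a_{ij}(y)^2 .
\end{equation}
Indeed, with $a=a_{ij}(x)$, the left side equals $2a(1+y_i-y_j)-2a^2$. Taking $y=x^*$, where $x^*_i=i-\frac{n+1}2$, and summing over time gives, for independent flips,
\begin{equation}\label{eq:generic}
(1-p)\,\E_TK\le \frac{2\norm{x^0-x^*}^2}{T}+pn^2 .
\end{equation}
From $x^0=0$ this is informative only when $T\gtrsim n^3$ and $p\lesssim n^{-2}$.

A much faster rate, a factor $1-n/(2N)$ per step in the expected squared distance to the feasible region, is stated in \cite{JKNS}. It cannot hold as stated. Every feasible point has squared norm at least $(n^3-n)/12$, while \eqref{eq:energy} below gives $\norm{x^T}^2\le T/2$ from $x^0=0$. We use the algorithm and the models of \cite{JKNS}, but none of its estimates.

\subsection{Rank Aggregation}
Without noise, Kendall tau error $\eta$ can be reached with $O(n/\eta^2)$ random comparisons by methods including simple counts of wins \cite{RA,WJJ}. See \cite{MWR} for minimax rates with noise. Our results show that KaczRank needs order $n/\eta^3$. A different Kaczmarz method, for estimating Bradley--Terry--Luce weights, is studied in \cite{BKM}.

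The closest result on noise is due to Gaven\v{c}iak, Geissmann and Lengler \cite{GGL}. They sort a permutation by noisy swaps of random pairs and place its stationary normalized Kendall tau distance between $\Omega(p)$ and $O(p^{1/3})$. Their chain has no scores or margin, and neither result implies the other. We borrow their device of controlling inversions by distance-weighted inversions.

\subsection{Scaling Limits}
The porous medium equation $\partial_tu=\partial_{xx}(u^2)$ and its parabolic Barenblatt solution are treated in \cite{Vazquez}. The equation arises from several particle systems, for example in \cite{Oelschlager}. The same profile and cube-root growth appear for the hipster random walk \cite{Hipster}, whose law obeys a closed finite difference scheme. Continuum models of Elo ratings are studied in \cite{JJ}. In KaczRank a pair reacts according to its hidden true order, so the histogram of the scores does not evolve autonomously, and the local disorder has to be determined together with the profile. Our proof follows the general plan of Yau's relative entropy method \cite{Yau}. In place of entropy we use a quadratic matching distance, in the spirit of Tanaka's contraction argument \cite{Tanaka}.

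\section{KaczRank: The Scaling Limit}
\label{sec:main}
We first describe the local disorder. Suppose that two items have nominal scores that differ by $h\ge0$, and that the actual scores of the worse and the better item deviate from these by $s$ and $s'$. A correct comparison moves each score by $\beta_h(s,s')=\frac12(1-h+s-s')_+$. For a probability measure $\nu$ and a function $g$, put
\begin{align*}
\Theta_g(s,s')&=\int_0^\infty\big[g(s-\beta_h)+g(s'+\beta_h)-g(s)-g(s')\big]\,dh,\\
\G_\nu(g)&=\iint\Theta_g\,d\nu\,d\nu .
\end{align*}
Call $\mu$ a \emph{local equilibrium} if $\G_\mu(g)=0$ for all continuous $g$ of polynomial growth and $\int e^{\lambda s}d\mu(s)\le e^{\lambda^2/12}$ for all $\lambda\in\R$. Such a measure has mean zero. Lemma~\ref{lem:cell} shows that one exists, and we fix it. With $\zeta,\zeta'$ independent of law $\mu$ and $\Delta=\zeta-\zeta'$, define
\[
\gamma=\tfrac1{12}\E(1+\Delta)_+^3,\qquad W(t)=\Big(\frac{18\gamma t}{n}\Big)^{1/3},\qquad \kappa=\frac{3\,\E|\Delta|}{5\,(18\gamma)^{1/3}} .
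\]
We will see that $2.95<18\gamma\le3$ and $0<\kappa<1/4$. Finally, let $f(s)=\frac34(1-s^2)_+$, a probability density with quantile function $\phi(u)=2\sin\big(\frac13\arcsin(2u-1)\big)$.

\begin{theorem}\label{thm:limit}
Let $n\to\infty$ with $T/n\to\infty$ and $T/n^4\to0$. Suppose that $\norm{x^0}^2=o(nW(T)^2)$, and that the comparisons are correct or are flipped independently with $p=o(n/T)$. Then the following hold.
\begin{enumerate}[(a)]
\item The scores have a parabolic profile:
\[
\frac1n\sum_{i=1}^n\E\Big(\frac{x_i^T}{W(T)}-\phi(i/n)\Big)^2\to0 .
\]
\item The Kendall tau distance satisfies $\E_T\big|(t/n)^{1/3}K(x^t)-\kappa\big|\to0$.
\item If $t\in\{0,\dots,T-1\}$ and $i\in\{1,\dots,n-1\}$ are chosen uniformly and independently, then
\[
\frac{W(t)}{n\,f(\phi(i/n))}\,\big(r_i(x^t)-i\big)
\]
converges in distribution to $\mu$.
\end{enumerate}
\end{theorem}

The proof applies to any local equilibrium, so (a) and (c) also show that $\mu$ is unique.

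The following heuristic explains the constants and is not used in the proof. Let each pair be compared at rate one. Where there are $u$ items per unit of score, the score transferred per unit time across a given place in the true order is $u^2\int_0^\infty h\,\E\beta_h\,dh=\gamma u^2$. This suggests $\partial_tu=\gamma\,\partial_{xx}(u^2)$. The Barenblatt solution of mass $n$ at time $T/N$ has half-width asymptotic to $W(T)$.

To prove the theorem, we replace the distance to the feasible region by the distance to a moving set of vectors that have the right profile and the right local disorder.

\subsection{A Priori Estimates}
We state the first lemma in the generality needed in Section~\ref{sec:noisy}. Call a pair $i<j$ \emph{violated} if $x_j-x_i<1$, and let $\deg_i$ be the number of violated pairs containing $i$. Put
\[
A(x)=\sum_{i<j}(j-i)\one\{x_j-x_i\le\tfrac12\},\qquad Z(x)=\sum_{i<j\ \mathrm{violated}}\big(1+(x_j-x_i)^2\big).
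\]
A \emph{cell} is an interval $[\frac k2,\frac{k+1}2)$ with $k\in\mathbb Z$.

\begin{lemma}\label{lem:apriori}
Let $\delta=(p+n/T)^{1/3}$, and suppose that $\delta\ge1/n$ and $\norm{x^0}^2\le T\delta$. Under adversarial flips,
\[
\E_TK\le C\delta,\qquad \max_{t\le T}\E\norm{x^t}^2\le CT\delta,\qquad \E_T\Big[A+\sum_i\deg_i^2\Big]\le Cn^3\delta^2 .
\]
Under independent flips, also $\E_TZ\le Cn^2\delta$ and $\E_T\norm{x^t}^2\le Cn\delta^{-2}$.
\end{lemma}

\begin{proof}
We first show that every $x$ satisfies
\begin{equation}\label{eq:deg}
\sum_i\deg_i^2\le C(A+n).
\end{equation}
A violated pair is either misordered or has scores less than $1$ apart. If $i$ lies in $m_i$ misordered pairs, their index distances add up to at least $m_i^2/4$. Hence $\sum_im_i^2\le8A$. If the $k$th cell contains $n_k$ scores, the squared degrees of the second kind sum to at most $\sum_kn_k(n_{k-2}+\dots+n_{k+2})^2\le25\sum_kn_k^3$. Counting pairs within cells gives $A\ge\sum_k(n_k^3-n_k)/6$, and \eqref{eq:deg} follows.

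Let $d=x^t_j-x^t_i$ be the gap of the pair $i<j$ drawn at step $t$, and let $J$ be the indicator that this step moves the scores. A move preserves the sum of the two scores and leaves them at distance $1$, so
\begin{equation}\label{eq:energy}
\norm{x^{t+1}}^2-\norm{x^t}^2=\tfrac12J(1-d^2).
\end{equation}
Put $u=\PP_T(d<1)+3\delta$. Since $p\le\delta$, we have $\E_TJ\le u-2\delta$. Summing \eqref{eq:energy} gives
\begin{equation}\label{eq:u}
\max_{t\le T}\E\norm{x^t}^2\le Tu/2,\qquad \E_T[Jd^2]\le u .
\end{equation}
Now let $V(x)=\frac1n\sum_iix_i$, so that $|V(x)|\le\sqrt n\norm x$. A correct comparison raises $V$ by $\frac{j-i}{2n}(1-d)_+$. A flipped one lowers it by at most $\frac12J(1+|d|)$. By \eqref{eq:u} and the Cauchy--Schwarz inequality,
\[
\frac14\Big(\frac{\E_TA}{nN}-p\Big)\le\frac{2\sqrt{nTu}}T+\frac{p+\sqrt{pu}}2 .
\]
Thus $\E_TA\le Cn^3\sqrt{\delta^3u}$. Since $\PP_T(d<1)=\frac1{2N}\E_T\sum_i\deg_i$, inequality \eqref{eq:deg} yields $u^2\le C(\sqrt{\delta^3u}+n^{-2}+\delta^2)$. Hence $u\le C\delta$, which gives the first three bounds.

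Under independent flips,
\[
(1-p)\,\E_T[d^2\one_{d<1}]+p\,\E_T[d^2\one_{d\ge1}]\le\E_T[Jd^2]\le C\delta .
\]
This bounds $\E_TZ$ and shows that $p\,\E_Td^2\le C\delta$. As $\sum_{i<j}(x_j-x_i)^2=n\norm x^2$, we obtain $p\,\E_T\norm{x^t}^2\le Cn\delta$. Adding $(n/T)\E_T\norm{x^t}^2\le Cn\delta$ gives the last bound.
\end{proof}

\subsection{Local Equilibrium}

\begin{lemma}\label{lem:cell}
A local equilibrium exists. Every local equilibrium has $0.164\le\gamma\le1/6$ and $0<\E\Delta^2\le1/3$.
\end{lemma}

\begin{proof}
Fix $R>0$ and a symmetric probability measure $\nu$ on $[-R,R]$. Draw $\zeta,\zeta'$ from $\nu$ and $h$ uniformly from $[0,2R+1]$, independently. Choose one of $\zeta-\beta_h$ and $\zeta'+\beta_h$ by a fair coin, and clip it to $[-R,R]$. The law of the result depends weakly continuously on $\nu$. It is symmetric, because $\beta_h(-s',-s)=\beta_h(s,s')$. The Schauder--Tychonoff theorem gives a fixed point $\nu_R$. It satisfies $\G_{\nu_R}(g)=0$ for continuous $g$ supported in $(-R,R)$. It also satisfies $\G_{\nu_R}(g)\ge0$ for $g(s)=\cosh\lambda s$, since clipping does not increase this function.

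For this $g$, write $m=(s+s')/2$, $r=(s-s')/2$ and $G(v)=g(m+v)+g(m-v)$. The substitution $v=(h-1)/2$ gives
\[
\Theta_g(s,s')=2\cdot\one_{r>-1/2}\int_{-1/2}^{r}\big(G(v)-G(r)\big)\,dv .
\]
Since $G$ is even and nondecreasing in $|v|$,
\[
\Theta_g(s,s')+\Theta_g(s',s)\le2\int_{-1/2}^{1/2}\big(G(v)-G(r)\big)\,dv,
\]
with equality when $|r|\le1/2$. Therefore $\E g(\zeta)\le\E g(\frac{\zeta+\zeta'}2+U)$ under $\nu_R$, where $U$ is independent and uniform on $[-\frac12,\frac12]$. The moment generating function $M$ of $\nu_R$ thus obeys $M(\lambda)\le M(\lambda/2)^2e^{\lambda^2/24}$. Iterating, and using $M(\lambda/2^k)^{2^k}\to1$, gives $M(\lambda)\le e^{\lambda^2/12}$.

This bound provides a weak subsequential limit $\mu$ as $R\to\infty$, which obeys the same bound. By uniform integrability, $\G_\mu(g)=0$ for continuous $g$ of compact support. Dominated convergence extends this to polynomial growth.

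For any local equilibrium, $\E e^{\lambda\Delta}\le e^{\lambda^2/6}$, so $\E\Delta^2\le1/3$. The choice $g(s)=s^2$ gives $\E[(1+\Delta)_+^2(1-2\Delta)]=0$. In particular, $\Delta$ is not identically zero. With $v=(-1-\Delta)_+$ and the symmetry of $\Delta$, this identity can be written both as $8\gamma=\E(1+\Delta)_+^2$ and as $3\E\Delta^2=1-\E(3v^2+2v^3)$. Hence
\[
8\gamma=1+\E\Delta^2-\E v^2=\tfrac43-\E\big(2v^2+\tfrac23v^3\big).
\]
The bound $\E v^k\le(k/(e\lambda))^ke^{-\lambda+\lambda^2/6}$ with $\lambda=9/2$ shows that the last expectation is less than $0.021$.
\end{proof}

We next replace $\mu$ by a list of $b$ numbers. It will be essential that the error in the equilibrium equation is $o(b^{-1/2})$.

\begin{lemma}\label{lem:list}
Along a sequence $b\to\infty$ there are numbers $\eta_b\to0$ and lists $-R=q_1\le\dots\le q_b=R$, with $R=2+\log b$ and $\sum_kq_k=0$, whose empirical laws $\mu_b$ satisfy:
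\begin{enumerate}[(i)]
\item $\mu_b\to\mu$ weakly, with bounded fourth moments;
\item $\max_k(q_{k+1}-q_k)\le\eta_b$ and $R\,\mu_b(|s|>R-1)\le\eta_b$;
\item $|\G_{\mu_b}(g)|\le\eta_b/\sqrt b$ for every $1$-Lipschitz $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b=m^4+m$. Take the averages of the quantile function of $\mu$ over $m^4$ equal subintervals of $(0,1)$. By Jensen's inequality and $\E e^{\pm\zeta}\le e$, they lie in $[-R+1,R-1]$. Add $m$ equally spaced points from $-R$ to $R$. Then (ii) holds with $\eta_b=CR^2b^{-1/4}$, and the fourth moments are bounded, again by Jensen's inequality.

Couple $\zeta\sim\mu$ with $\zeta_b\sim\mu_b$ through their quantiles on the first group of points, and independently on the added points. Then
\[
\E\big[(R+|\zeta|)\,|\zeta-\zeta_b|\big]\le CR^2b^{-3/4}.
\]
Indeed, on the interior subintervals the quantile function lies in $[-R,R]$ and its oscillations sum to at most $2R$, so they contribute $O(R^2/b)$. The two extreme subintervals contribute $O(R^2/b)$ by the exponential tail bound. The added points contribute $O(R^2m/b)$. This gives (i).

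For $1$-Lipschitz $g$, the integrand defining $\Theta_g(s,s')$ is $C$-Lipschitz in $(s,s')$ and vanishes for $h>1+|s|+|s'|$. Two independent copies of the coupling therefore give $|\G_{\mu_b}(g)-\G_\mu(g)|\le CR^2b^{-3/4}$, which is (iii).
\end{proof}

Define $\Delta_b$ and $\gamma_b$ from $\mu_b$ as $\Delta$ and $\gamma$ were defined from $\mu$. By (i), $\gamma_b\to\gamma$ and $\E|\Delta_b|\to\E|\Delta|$.

\subsection{Distance to the Equilibrium Set}
Fix one of these lists. Divide the items into \emph{blocks} $B_k=\{(k-1)b+1,\dots,kb\}$ for $1\le k\le n/b$, with fewer than $b$ items left over. Let $s_k=\phi(kb/n)$, and let $\sigma\in\R^n$ equal $s_k$ on $B_k$ and $1$ on the leftover items. An \emph{arrangement} is a vector that is a permutation of $(q_1,\dots,q_b)$ on each block and is zero on the leftover items. For $W>0$, define
\[
\Phi_W(x)=\min_{\xi\ \mathrm{arrangement}}\norm{x-W\sigma-\xi}^2 .
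\]
All arrangements have the same norm and are orthogonal to $\sigma$. Hence
\begin{equation}\label{eq:Phi}
\Phi_W(x)=\norm{x-W\sigma}^2-2F(x)+\mathrm{const},\qquad F(x)=\max_\xi\langle x,\xi\rangle,
\end{equation}
with a constant independent of $x$ and $W$. An optimal arrangement $\xi=\xi(x)$ is ordered like $x$ within each block, with ties broken by a fixed rule. Put $y=W\sigma+\xi(x)$ and
\[
\rho=\frac nW,\qquad Y_W(x)=1+\frac{\norm x^2}{nW^2}+\frac{Z(x)}{n\rho},\qquad D_W(x)=\sum_{i<j}\big(a_{ij}(x)-a_{ij}(y)\big)^2 .
\]
The main step is the following deterministic inequality.

\begin{lemma}\label{lem:drift}
Let $\eta>0$. For every sufficiently large $b$ in Lemma~\ref{lem:list} there is $L_0$ such that, whenever $W,\rho\ge L_0$ and $x\in\R^n$,
\[
\sum_{i<j}\big[\Phi_W(P_{ij}x)-\Phi_W(x)\big]\le-2D_W(x)+\frac{6\gamma n}{W^2}\langle\sigma,x-W\sigma\rangle+\eta\,n\rho\,Y_W(x).
\]
\end{lemma}

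Its proof needs two more lemmas. The first says that items close in the true order have close scores on average. Write $Y=Y_W(x)$, and let $\osc_B$ be the difference between the largest and smallest score in $B$.

\begin{lemma}\label{lem:regular}
Let $0<\vartheta<1/2$, $\mathcal I=[\vartheta n,(1-\vartheta)n]$ and $b\le\rho\le\vartheta n/20$. Then, for every $L\ge1$,
\[
\sum_{B\subset\mathcal I}\osc_B\le C_\vartheta\frac{nY}{\sqrt b},\qquad \sum_{i,j\in\mathcal I,\ |i-j|\le L\rho}|x_i-x_j|\le C_{\vartheta,L}\,n\rho Y .
\]
\end{lemma}

\begin{proof}
Choose a multiple $\ell$ of $b$ in $[\rho,2\rho]$. Let $m_r$ be the mean score on the segment $\Lambda_r=\{(r-1)\ell+1,\dots,r\ell\}$, for $r\le n/\ell$. By averaging, there are segments $\Lambda_{r_-}\subset[1,\vartheta n/2]$ and $\Lambda_{r_+}\subset[(1-\vartheta/2)n,n]$ with $|m_{r_\pm}|\le C\norm x/\sqrt{\vartheta n}\le C_\vartheta WY$.

For $i\in\Lambda_r$, let $u_i=(x_i-m_{r+1})_++(m_{r-1}-x_i)_+$, omitting terms that refer to missing segments. Jensen's inequality gives $\sum_iu_i^2\le4Z/\ell\le4nY$, and so $\sum_iu_i\le2nY$. Since $(m_r-m_{r+1})_+\le\frac1\ell\sum_{i\in\Lambda_r}u_i$,
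\[
\mathcal V:=\sum_{r_-\le r<r_+}|m_{r+1}-m_r|\le m_{r_+}-m_{r_-}+\frac2\ell\sum_iu_i\le C_\vartheta WY .
\]
If $i\in\mathcal I\cap\Lambda_r$, then $r_-<r<r_+$ and $|x_i-m_r|\le u_i+|m_{r+1}-m_r|+|m_r-m_{r-1}|$. The first sum in the lemma is therefore at most $4\ell\mathcal V/b+2\big(\frac nb\sum_iu_i^2\big)^{1/2}$. The second is at most $C_L(\ell^2\mathcal V+\ell\sum_iu_i)$.
\end{proof}

The second lemma accounts for the rearrangement of a block after one of its scores moves. Let $x_{(1)}\le\dots\le x_{(b)}$ be the scores in a block $B$. Let $\psi_B$ be a convex piecewise linear function with slope $x_{(k)}$ on $(q_k,q_{k+1})$, slope $x_{(1)}$ to the left of $-R$, and slope $x_{(b)}$ to the right of $R$.

\begin{lemma}\label{lem:dual}
For $i\in B$ and all $s,v\in\R$,
\[
F(x+se_i)-F(x)\ge(x_i+s)v-x_i\xi_i-\psi_B(v)+\psi_B(\xi_i)-|s|\big(\eta_b+(|v|-R)_+\big).
\]
\end{lemma}

\begin{proof}
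Let $\varphi(z)=\max_{|w|\le R}(zw-\psi_B(w))$. Since $x_{(k)}$ is a subgradient of $\psi_B$ at $q_k$, we have $\varphi(x_i)=x_i\xi_i-\psi_B(\xi_i)$, and $q_k$ is a subgradient of $\varphi$ at $x_{(k)}$. So $\varphi'$ lies in $[q_k,q_{k+1}]$ almost everywhere on $(x_{(k)},x_{(k+1)})$. It equals $-R$ below $x_{(1)}$ and $R$ above $x_{(b)}$.

The derivative of $z\mapsto F(x+(z-x_i)e_i)$ is the list entry given by the rank of $z$ in the block, so it obeys the same description. Hence
\[
F(x+se_i)-F(x)\ge\varphi(x_i+s)-\varphi(x_i)-\eta_b|s| .
\]
Finally, $\varphi(x_i+s)\ge(x_i+s)v-\psi_B(v)-|s|(|v|-R)_+$. For $|v|\le R$ this holds by definition. For $|v|>R$, compare with $w=\pm R$ and use $x_{(1)}-|s|\le x_i+s\le x_{(b)}+|s|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Fix $\theta\in(0,1/4)$. Put $f_\theta=(f-\theta)_+$ and $\chi=f_\theta/f$, with $\chi=0$ where $f=0$. Let $L=2R+1$. In this proof, $o(\cdot)$ refers to $W,\rho\to\infty$ with $b$ and $\theta$ fixed, uniformly in $x$.

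For any interval, $b$ times the number of points $s_k$ in it differs from $n$ times its $f$-mass by at most $2b$. Since $f$ is Lipschitz, it follows that
\begin{equation}\label{eq:count}
b\sum_lG\big(W(s_l-s)\big)=\rho f(s)\int G+o(\rho)\,\mathrm{TV}(G),
\end{equation}
uniformly over $s$ and over functions $G$ of finite total variation $\mathrm{TV}(G)$ that vanish outside $[-L,L]$. The same holds with a factor $\chi(s_l)$ in the sum and $f_\theta$ in place of $f$. For large $n$, all blocks $B_k$ for which $(s_{k-1},s_k]$ meets $\{f>\theta\}$ lie in the set $\mathcal I$ of Lemma~\ref{lem:regular}, with $\vartheta$ depending only on $\theta$.

\smallskip
\emph{Step 1: a single pair.} Let $i<j$ lie in distinct blocks $B,B'$. Write
\[
a=a_{ij}(x),\quad h=W(\sigma_j-\sigma_i),\quad \beta=a_{ij}(y)=\beta_h(\xi_i,\xi_j),
\]
and put $d=x_j-x_i$ and $d'=y_j-y_i$. If $\beta>0$, then $\xi_i-\beta\ge\frac12(\xi_i+\xi_j-1)$ and $\xi_j+\beta\le\frac12(\xi_i+\xi_j+1)$. So both numbers always lie in $[-R-1,R+1]$. They lie in $[-R,R]$ unless $\beta>0$ and $\max(|\xi_i|,|\xi_j|)>R-1$. Let $\omega_{ij}$ be the indicator of this exception.

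Apply Lemma~\ref{lem:dual} at $i$ with $(s,v)=(-a,\xi_i-\beta)$, and at $j$ with $(s,v)=(a,\xi_j+\beta)$. As $F$ is a sum over blocks,
\[
F(P_{ij}x)-F(x)\ge a(\xi_j-\xi_i)+\beta d+2a\beta-\Psi-2a(\eta_b+\omega_{ij}),
\]
where $\Psi=\psi_B(\xi_i-\beta)-\psi_B(\xi_i)+\psi_{B'}(\xi_j+\beta)-\psi_{B'}(\xi_j)$. The change in $\norm{x-W\sigma}^2$ is $2a(d-h)+2a^2$. By \eqref{eq:Phi}, the change in $\Phi_W$ is at most
\[
2(a-\beta)(d-d')+2(a-\beta)^2+2(\Psi-\beta d'-\beta^2)+4a(\eta_b+\omega_{ij}).
\]
The function $d\mapsto\frac12(1-d)_+$ is nonincreasing and $\frac12$-Lipschitz. Thus $(a-\beta)(d-d')\le-2(a-\beta)^2$.

Let $\bar x_B$ be the mean score in $B$. Define $z_B=\bar x_B-Ws_k$ for $B=B_k$, and
\begin{gather*}
g_B(v)=\psi_B(v)-\bar x_Bv-v^2/2,\\
H_{ij}=g_B(\xi_i-\beta)-g_B(\xi_i)+g_{B'}(\xi_j+\beta)-g_{B'}(\xi_j).
\end{gather*}
Then $\Psi-\beta d'-\beta^2=H_{ij}+\beta(z_{B'}-z_B)$, so
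\begin{equation}\label{eq:pair}
\Phi_W(P_{ij}x)-\Phi_W(x)\le-2(a-\beta)^2+4a(\eta_b+\omega_{ij})+2H_{ij}+2\beta(z_{B'}-z_B).
\end{equation}
For every pair, \eqref{eq:basic} also bounds the left side by $-2(a-\beta)^2+2\beta^2$. Let $w_{ij}=\chi(\sigma_i)\chi(\sigma_j)$ for pairs in distinct blocks, and $w_{ij}=0$ for all other pairs. Give \eqref{eq:pair} weight $w_{ij}$ and the second bound weight $1-w_{ij}$. The sum in the lemma is then at most $-2D_W+2S_1+4S_2+2S_3+2S_4$, where
\begin{align*}
S_1&=\sum_{i<j}(1-w_{ij})\beta^2, & S_2&=\sum_{i<j}w_{ij}\,a(\eta_b+\omega_{ij}),\\
S_3&=\sum_{i<j}w_{ij}H_{ij}, & S_4&=\sum_{i<j}w_{ij}\,\beta(z_{B'}-z_B).
\end{align*}
Whatever $x$ is, the sum of a function of $(\xi_i,\xi_j)$ over two distinct blocks is $b^2$ times its expectation for independent $\zeta,\zeta'\sim\mu_b$. For the rest of the proof, $\E$ denotes this expectation and $\beta_h=\beta_h(\zeta,\zeta')$, which vanishes for $h\ge L$.

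\smallskip
\emph{Step 2: the terms $S_1$ and $S_2$.} Pairs inside a block or involving a leftover item contribute at most $C_bn=o(n\rho)$ to $S_1$. For the other pairs, use $1-w_{ij}\le(1-\chi(\sigma_i))+(1-\chi(\sigma_j))$. We have $\int_0^\infty\E\beta_h^2\,dh=\gamma_b\le C$ and $\int(1-\chi)f\le2\theta$. So \eqref{eq:count} gives $S_1\le(C\theta+o(1))n\rho$.

Each item has at most $CR\rho$ partners with $\beta>0$. By Lemma~\ref{lem:list}(ii), $\sum\omega_{ij}\le C\eta_bn\rho$. Both $\sum a$ and $\sum a^2$ are at most $Z\le n\rho Y$. The Cauchy--Schwarz inequality gives $S_2\le C\sqrt{\eta_b}\,n\rho Y$.

\smallskip
\emph{Step 3: the term $S_3$.} On $[-R-1,R+1]$, the only range in which it is evaluated, $g_B$ has Lipschitz constant at most $L_B=\osc_B+R+1$. The terms of $S_3$ that involve $g_B$, for $B=B_k$, add up to
\[
\chi(s_k)\,b^2\sum_l\chi(s_l)\,G_B\big(W(s_l-s_k)\big),
\]
where $G_B(0)=0$ and, for $h>0$,
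\[
G_B(h)=\E[g_B(\zeta-\beta_h)-g_B(\zeta)],\qquad G_B(-h)=\E[g_B(\zeta'+\beta_h)-g_B(\zeta')].
\]
Here $\mathrm{TV}(G_B)\le C_bL_B$ and $\int G_B=\G_{\mu_b}(g_B)$. By \eqref{eq:count}, Lemma~\ref{lem:list}(iii) and Lemma~\ref{lem:regular},
\[
|S_3|\le b\rho\Big(\frac{\eta_b}{\sqrt b}+o(1)\Big)\sum_{B\subset\mathcal I}L_B\le(C_\theta\eta_b+o(1))\,n\rho Y .
\]

\smallskip
\emph{Step 4: the term $S_4$.} Let $\bar\beta(h)=\E\beta_h$. This function is $\frac12$-Lipschitz on $[0,\infty)$, and $\int_0^\infty h\bar\beta(h)\,dh=\gamma_b$. We have
\[
S_4=b^2\sum_{k<l}\chi(s_k)\chi(s_l)\,\bar\beta\big(W(s_l-s_k)\big)(z_{B_l}-z_{B_k}).
\]
Let $z(s)=z_{B_k}$ on $(s_{k-1},s_k]$, an interval of $f$-mass $b/n$, and let $z=0$ elsewhere. Compare $S_4$ with
\[
S_4'=n^2\iint_{s<s'}\bar\beta\big(W(s'-s)\big)\big(z(s')-z(s)\big)f_\theta(s)f_\theta(s')\,ds\,ds' .
\]
The intervals that meet $\{f>\theta\}$ have length $O(b/(\theta n))=o(1/W)$. So the kernel $\chi(s)\chi(s')\bar\beta(W(s'-s))$ varies by $o(1)$ on the rectangle indexed by $k<l$. It vanishes there unless both blocks lie in $\mathcal I$ and $W(s_l-s_k)\le L+1$, which forces $b(l-k)\le C_b\rho$. On those rectangles,
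\[
b^2|z_{B_l}-z_{B_k}|\le\sum_{i\in B_k,\,j\in B_l}\big(|x_i-x_j|+L+1\big).
\]
The diagonal squares contribute nothing to $S_4'$. The second bound of Lemma~\ref{lem:regular} now gives $|S_4-S_4'|=o(n\rho)Y$.

Next, $S_4'=n\int z\,\chi\,v\,f$, where
\[
v(s)=\rho\int_0^L\bar\beta(h)\big[f_\theta(s-h/W)-f_\theta(s+h/W)\big]\,dh .
\]
We always have $|v|\le3\gamma_b\rho/W$. If $[s-L/W,s+L/W]$ lies in the support of $f_\theta$, the bracket equals $3sh/W$, so $v(s)=3\gamma_b\rho s/W$. Hence
\[
\norm{\chi v-3\gamma\rho s/W}_{L^2(f)}\le\big(C\sqrt\theta+3|\gamma_b-\gamma|+o(1)\big)\rho/W .
\]
Also $\norm z_{L^2(f)}\le\norm{x-W\sigma}/\sqrt n\le2WY$. Because $\max_k(s_k-s_{k-1})\to0$ and fewer than $b$ items are left over, $n\int z(s)\,sf(s)\,ds=\langle\sigma,x-W\sigma\rangle+o(nW)Y$. Altogether,
\[
S_4\le\frac{3\gamma n}{W^2}\langle\sigma,x-W\sigma\rangle+\big(C\sqrt\theta+C|\gamma_b-\gamma|+o(1)\big)n\rho Y .
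\]
To finish, take $\theta$ small, then $b$ large, and then $L_0$ large.
\end{proof}

\subsection{Proof of the Main Theorem}
The inner product in Lemma~\ref{lem:drift} cancels if $W$ grows at the right speed.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $W=W(T)$ and $\rho=n/W$. Both tend to infinity. Fix $\tau\in(0,1)$ and set $W_t=W(t+\tau T)$, which lies in $[\tau^{1/3}W,2W]$ for $0\le t\le T$. Lemma~\ref{lem:apriori} applies with $\delta$ of order $1/W$. It gives
\[
\max_{t\le T}\E\norm{x^t}^2\le CnW^2,\qquad \E_TY_{W_{t+1}}(x^t)\le C_\tau .
\]
Choose $\eta=\tau^{2/3}/C_\tau$, and fix $b\ge1/\tau$ large enough for Lemma~\ref{lem:drift}. Below, $o(\cdot)$ refers to $n\to\infty$ with these choices fixed.

Let $X_t=\langle\sigma,x^t-W_{t+1}\sigma\rangle$, so that $\E|X_t|\le CnW$. By \eqref{eq:Phi},
\[
\Phi_{W_{t+1}}(x^t)-\Phi_{W_t}(x^t)\le-2(W_{t+1}-W_t)X_t .
\]
By \eqref{eq:basic}, a flipped comparison raises $\Phi_{W_{t+1}}$ by at most $CW^2$ when $n$ is large. The expected total from flips is therefore at most $CpTW^2=o(nW^2)$. For correct comparisons we use Lemma~\ref{lem:drift}. Uniformly in $t$,
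\[
\frac{1-p}N\cdot\frac{6\gamma n}{W_{t+1}^2}=(2+o(1))(W_{t+1}-W_t),
\]
so the terms containing $X_t$ sum to $o(nW^2)$ in expectation. Initially $\Phi_{W_0}(x^0)\le(\tau^{2/3}+o(1))nW^2$. Moreover, $Tn\rho/N$ has order $nW^2$, and $n/W_{t+1}\le\tau^{-1/3}\rho$. Summing over $t<T$ gives
\begin{equation}\label{eq:master}
\frac{\E\Phi_{W_T}(x^T)}{nW^2}+\frac{\E_TD_{W_{t+1}}(x^t)}{n\rho}\le C\tau^{1/3}+o(1).
\end{equation}
Arrangements have entries bounded by $R=o(W)$. Also $|W_T/W-1|\le\tau$, and $\sigma_i-\phi(i/n)\to0$ uniformly. Letting $n\to\infty$ and then $\tau\to0$ proves (a).

Now put $y^t=W_{t+1}\sigma+\xi(x^t)$ and $\rho_t=n/W_{t+1}$. Let $M_t$ count the pairs that $x^t$ and $y^t$ rank differently. Let $\alpha=\tau^{1/9}$. If such a pair has $|y^t_j-y^t_i|>\alpha$, then $|a_{ij}(x^t)-a_{ij}(y^t)|\ge\alpha/2$. The interval count preceding \eqref{eq:count}, applied to each list entry, shows that at most $C\alpha n\rho_t+C_bn$ pairs have $|y^t_j-y^t_i|\le\alpha$. Since $\E_T\rho_t\le\frac32\rho$, inequality \eqref{eq:master} gives
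\begin{equation}\label{eq:discord}
\E_TM_t\le(C\tau^{1/9}+o(1))\,n\rho .
\end{equation}
We also have $|K(x^t)-K(y^t)|\le M_t/N$ and $\sum_i|r_i(x^t)-r_i(y^t)|\le2M_t$. It remains to compute the errors of $y^t$.

Apply \eqref{eq:count} to $G(h)=\one_{h>0}\PP(\Delta_b\ge h)$, and use $\int f^2=3/5$. This gives $NK(y^t)=\frac35n\rho_t\,\E(\Delta_b)_++o(n\rho)$. Hence, uniformly in $t$,
\[
(t/n)^{1/3}K(y^t)=\frac{3\,\E|\Delta_b|}{5\,(18\gamma)^{1/3}}\Big(\frac t{t+\tau T}\Big)^{1/3}+o(1).
\]
Together with \eqref{eq:discord}, this proves (b) on letting $n\to\infty$ and then $\tau\to0$, which also sends $b\to\infty$.

For (c), count the items below $i$ separately for each list entry. Since $\sum_kq_k=0$,
\[
r_i(y^t)=\frac nb\sum_{k=1}^b\int_{-\infty}^{\sigma_i+(\xi_i-q_k)/W_{t+1}}f+O_b(1)=i+\rho_tf(\phi(i/n))\,\xi_i+o(\rho).
\]
For uniform $i$, the law of $\xi_i$ is within $o(1)$ of $\mu_b$ in total variation. The variable $f(\phi(i/n))$ is bounded away from zero in probability, and $W(t)/W_{t+1}\to1$ in probability as $n\to\infty$ and then $\tau\to0$. So (c) follows from \eqref{eq:discord} and $\mu_b\to\mu$.
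\end{proof}

\section{Inconsistent Data}
\label{sec:noisy}
Theorem~\ref{thm:limit} allows $o(n)$ flipped comparisons in total. We now show that the error stops improving, up to constants, once their number has order $n$.

\begin{theorem}\label{thm:noise}
There are absolute constants $c,C>0$ with the following property. Let $\delta=(p+n/T)^{1/3}$, and suppose that $T\ge Cn$, $\delta\ge C/n$ and $\norm{x^0}^2\le T\delta$.
\begin{enumerate}[(a)]
\item Under adversarial flips, $\E_TK\le C\delta$.
\item Under independent flips, $\E_TK\ge c\delta$, and $\E_T\dist_k\ge cn$ for all $0\le k\le cn\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is contained in Lemma~\ref{lem:apriori}. For (b), we show that correct comparisons within crowded cells keep creating errors.

By Lemma~\ref{lem:apriori} and Markov's inequality, with $\PP_T$-probability at least $1/2$, at least $n/2$ scores lie in a fixed set of at most $C_1/\delta$ cells. Let $m=\lfloor n\delta/(4C_1)\rfloor$, which is at least $3$ if the constant in the theorem is large. On this event, split the items in each of these cells into groups of size $m$, discarding the remainders. At least $n/4$ items are kept. Off this event, form no groups. The number $Q$ of triples $i<j<l$ that lie in a common group satisfies $\E_TQ\ge c_1nm^2$.

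Since $m$ has order $n\delta$ and $p\le\delta$, Lemma~\ref{lem:apriori} gives
\[
\E_TA\le Cnm^2,\qquad \E_T\sum_i(\deg_i+pn)^2\le Cnm^2 .
\]
Take $\ell=C_2m$, with $C_2$ an absolute integer so large that $m\,\E_TA/\ell\le c_1nm^2/2$. Call a pair $j<l$ a \emph{short inversion} if $x_j>x_l$ and $l-j\le\ell$. Let $I$ be the number of short inversions, and let $I_i\le2\ell$ be the number containing item $i$.

If $i<j<l$ lie in one group, a correct comparison of $i$ and $j$ moves $x_j$ to $\frac12(x_i+x_j+1)$, which exceeds $x_l$. This creates the short inversion $(j,l)$ unless $l-j>\ell$ or the pair was already a short inversion. Each pair lies in at most $m$ of the triples, so there are at most $mA/\ell+mI$ exceptions. A short inversion can disappear only if one of its items moves, and item $i$ moves with probability at most $(\deg_i+pn)/N$. Therefore
\[
N\,\E\big[I(x^{t+1})-I(x^t)\mid x^t\big]\ge\frac12\Big(Q-\frac{mA}\ell-mI\Big)-\sum_iI_i(\deg_i+pn).
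\]
Put $\lambda=\E_TI/(nm)$. Average over $t$, using $0\le I\le n\ell$, $\sum_iI_i^2\le4\ell I$ and the Cauchy--Schwarz inequality. After division by $nm^2$,
\[
\frac{c_1}4-\frac\lambda2-C\sqrt\lambda\le\frac{N\ell}{Tm^2}\le C\Big(\frac nT\Big)^{2/3}.
\]
If $T/n$ exceeds a large absolute constant, this forces $\lambda\ge c$. Hence $\E_TK\ge\E_TI/N\ge c\delta$.

Finally, an inverted pair with $l-j\ge2k$ contains an item displaced by more than $k$. So $I\le2kn+2\ell\dist_k$, which gives the bound on the $k$-distance.
\end{proof}

In the long run, neither the initial scores nor the margin can improve this order.

\begin{corollary}\label{cor:floor}
Consider independent flips, any initial iterate and any $\varepsilon>0$. If $Cn^{-3}\le p\le1/2$, then for all sufficiently large $T$,
\[
c\,p^{1/3}\le\E_TK\le C\,p^{1/3}\qquad\text{and}\qquad \E_T\dist_0\ge cn .
\]
For every $p\le1/2$, we have $\limsup_{T\to\infty}\E_T\dist_0\le2n^4p$, which is $o(n)$ when $p=o(n^{-3})$.
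\end{corollary}

\begin{proof}
In the first case the hypotheses of Theorem~\ref{thm:noise} hold for large $T$, and $\delta\to p^{1/3}$. The last claim follows from \eqref{eq:generic} and $\dist_0\le2NK$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have described KaczRank during the long phase in which many constraints are violated. The scores spread along a parabola of half-width about $\varepsilon(3T/n)^{1/3}$, and the margin maintains a fixed amount of local disorder. Together these give a cube-root learning curve. Flipped comparisons halt the spreading at an error of order $p^{1/3}$.

Parts (b) and (c) of Theorem~\ref{thm:limit} are averaged over time, and we have not proved them at every fixed time. That theorem also assumes that the initial spread is small compared with $\varepsilon W(T)$, so it does not describe short runs from widely spread scores with a tiny margin. For $p\gtrsim n/T$ we have found the order of the error but not its constant. It also remains open how far the rejection rule of CautiousRank \cite{JKNS} lowers the noise floor.

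\end{document}
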